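# What Forces a Period-2 Orbit of Gradient Descent?

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent (GD) with a large learning rate $\eta$ oscillates. Much of the theory of this regime describes the oscillation by a fixed point of the two-step update, that is, by a period-2 orbit. Such orbits have been constructed near a bifurcation or in special models. We ask when they *must* exist, and give two answers for any number $d$ of parameters.

First, take a generic nonconvex loss confined by weight decay, and suppose every local minimizer has at least $m\ge1$ Hessian eigenvalues above $2/\eta$. This guarantees a period-2 orbit if and only if $d\le m+2$. More precisely, there are at least $m-s$ such orbits, where $s$ is read off from the saddles with two or more negative eigenvalues. The bound is attained for all $m\ge s\ge0$. Second, on a coercive convex loss, an orbit of period $k$ forces a period-2 orbit at a learning rate of at most $2k\eta$. The factor $2k$ cannot be lowered below $2k-5\sqrt k$.

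## 1 Introduction

For a loss $f:\mathbb R^d\to\mathbb R$ and a learning rate $\eta>0$, GD iterates the map
$$F_\eta(\theta)=\theta-\eta\nabla f(\theta).$$
A minimizer becomes unstable once its Hessian has an eigenvalue above $2/\eta$, and neural networks are routinely trained at this edge of stability [2]. Chen and Bruna [1] proposed to study what lies beyond it through the fixed points of $F_\eta^2=F_\eta\circ F_\eta$. They showed that a condition on third and fourth derivatives produces a period-2 orbit in one dimension. They also proved convergence to such an orbit for a single neuron, and observed it in matrix factorization.

In one dimension, the choice of two steps has a classical justification. If a continuous map of a compact interval has no period-2 orbit, then it has no longer cycles [3], and all its trajectories converge [4]. Period two therefore witnesses every failure of convergence. General maps of the plane have no such property, as rotations show. But GD is a gradient map, and one can ask how much of the property it keeps in higher dimensions.

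We consider two reasons why GD may fail to converge, and determine whether each forces period two.

The first is that all local minimizers are beyond the edge. For generic confined losses with at most three parameters, this forces a period-2 orbit, however far beyond the edge the minimizers are and whatever their higher derivatives. With four parameters it does not. There is a robust example in which every trajectory is bounded, every fixed point is unstable, and $F_\eta^2$ has no other fixed point. Both facts are cases of a sharp counting theorem valid in all dimensions (Section 4).

The second is that GD is caught in a longer cycle. Even on a strongly convex loss in the plane, this does not force period two at the same learning rate. For convex losses, however, it forces period two within a factor that depends only on the length of the cycle. We determine this factor asymptotically (Section 5).

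## 2 Related Work

**Period-2 orbits beyond the edge.** Mulayoff and Stich [5] give the exact multivariate form of the local condition in [1]. MacDonald and Vidal [6] prove convergence to a period-2 orbit near a manifold of flat minima. Ghosh et al. [7] construct such orbits in deep linear networks. These results need a learning rate close to the threshold or a specific model. Ours need neither, but they concern existence and do not assert attraction.

**The edge coupling.** The closest work is Litman [8], who identifies the fixed points of $F_\eta^2$ with the critical points of a function of two consecutive iterates. Near a nondegenerate critical point, he eliminates the midpoint and obtains local branches of period-2 orbits. Regis and Chewi [9] derive continuous-time models from the same function. We borrow both the function and the elimination, and use them globally.

**Cycles on convex losses.** Meng et al. [10] construct logistic regression problems with attracting cycles far below the stability threshold of the minimizer. The Hessian at the minimizer therefore gives no lower bound on the learning rate at which cycles appear. We show that the first period-2 orbit gives one for each period.

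**Critical points with symmetry.** Counting pairs of critical points of even functions goes back to Clark [11] and to Fadell and Rabinowitz [12]. The convex case of Theorem 1 is essentially Clark's theorem. In the nonconvex case, the saddles of $f$ are also critical points and must be separated from true orbits. Seidel [13] uses $\mathbb Z/2$-equivariant cohomology to compare a symplectic map with its square. Our counterexamples use conical eigenvalue crossings, familiar from molecular physics [14].

## 3 Problem Setup

**Definition 1.** A *period-2 orbit* is an unordered pair of distinct points exchanged by $F_\eta$. We write $N(f,\eta)$ for the number of such pairs, which may be infinite.

As in [1, Definition 2], the orbit need not attract. Following [8], set
$$\Phi(x,u)=\tfrac12\big[f(x+u)+f(x-u)\big]-\frac{|u|^2}{\eta}.$$
The equation $\nabla\Phi=0$ says that $\nabla f(x\pm u)=\pm2u/\eta$. Thus the critical points of $\Phi$ with $u=0$ are the critical points of $f$. The others come in pairs $(x,\pm u)$, one pair for each period-2 orbit $\{x+u,x-u\}$.

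**Definition 2.** At a critical point $z$ of $f$, let $n_-(z)$ count the negative eigenvalues of $\nabla^2f(z)$, and let $n_+(z)$ count those above $2/\eta$. Define
$$m=\min_{z:\,n_-(z)=0}n_+(z),\qquad s=\max\Big(\{0\}\cup\{n_+(z)-n_-(z)+1:\ n_-(z)\ge2\}\Big).$$

Section 4 uses two assumptions.

**Assumption 1 (Confinement).** The parameters split into blocks $\theta=(\theta_1,\dots,\theta_L)$, and
$$f(\theta)=b(\theta)+\sum_l\frac{\lambda_l}2|\theta_l|^2,\qquad 0<\lambda_l<2/\eta.$$
Here $b$ is smooth, and $\nabla_{\theta_l}b$ is bounded on every set on which $\theta_1,\dots,\theta_{l-1}$ are bounded.

This covers tanh networks of any depth with cross-entropy loss and weight decay, with layers numbered from the output. By induction on $l$, all trajectories are bounded, and all periodic points lie in one compact set.

**Assumption 2 (Nondegeneracy).** At no critical point of $f$ is $0$ or $2/\eta$ an eigenvalue of the Hessian.

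By Sard's theorem, this holds after adding a generic small linear term to $f$ and discarding finitely many learning rates. Under both assumptions, $m\ge1$ means that every local minimizer is beyond the edge.

## 4 Unstable minimizers: counting fixed points of the two-step update

> **Q1**: if no local minimizer is stable, must there be a period-2 orbit?

### 4.1 Existence of fixed points

**Theorem 1.** *Under Assumptions 1 and 2,*
$$N(f,\eta)\ge m-s.$$
*In particular, if no critical point has $2\le n_-\le n_+$, then there are at least $m$ period-2 orbits.*

**Remark.** The bound uses only the Hessians at the critical points. Saddles with one negative eigenvalue do not affect it, however many there are and however sharp they are. We have $s=0$ whenever $f$ is convex or $d\le3$.

The proof is in Appendix A. It builds an equivariant cohomology class on growing sublevel sets of $\Phi$. The class starts in degree $d-m$ and gains at most one degree for each period-2 orbit. While its degree is below $d-s$, it can be continued across every critical point of $f$. The whole space carries no such class, so the degree must reach $d-s$.

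### 4.2 Losses without a period-2 orbit

The correction $s$ cannot be reduced.

**Theorem 2.** *Let $m\ge s\ge0$ and $d\ge2+\max\{m,s+1\}$ be integers. There is a loss on $\mathbb R^d$ that satisfies Assumptions 1 and 2 with $\eta=1$, has a unique local minimizer, has these values of $m$ and $s$, and has exactly $m-s$ period-2 orbits.*

The proof is in Appendix B, and the intuition is as follows. Oscillation along a Hessian eigenvector pushes the slow parameters toward smaller values of its eigenvalue. A period-2 orbit is a place where this push balances the gradient. We let two eigenvalues cross conically over a local maximum of the slow part of the loss. The push then carries the parameters over that maximum and down the far side, where the eigenvalue drops below the edge before a balance is reached. There the perpendicular eigenvector is the unstable one.

The two theorems together answer Q1.

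**Corollary 1.** *Fix $1\le m\le d$. Under Assumptions 1 and 2, having at least $m$ eigenvalues above $2/\eta$ at every local minimizer guarantees a period-2 orbit if and only if $d\le m+2$.*

*Proof.* Since $n_-+n_+\le d$, we have $s\le\max\{0,d-3\}$. So Theorem 1 gives an orbit when $d\le m+2$. When $d\ge m+3$, apply Theorem 2 with $s=m$. ∎

**Remark.** The examples with $s=m$ are robust. All critical points of $\Phi$ are nondegenerate and confined to a compact set. A small change of $\eta$, or a uniformly $C^2$-small change of $f$, therefore creates no new ones.

## 5 Convex losses: period $k$ implies period 2

GD can also fail to converge while the minimizer is stable [10]. We now drop Assumptions 1 and 2.

> **Q2**: does a longer cycle, or an aperiodic oscillation, force a period-2 orbit?

**Theorem 3.** *Let $f:\mathbb R^d\to\mathbb R$ be convex, continuously differentiable and coercive. Suppose one of the following holds.*

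1. *$F_\eta$ has an orbit of period $k\ge3$. Set $C=2k$ for odd $k$ and $C=2(k-1)$ for even $k$.*
2. *$F_\eta$ has a bounded trajectory with $g_-=\liminf|\nabla f(\theta_t)|>0$. With $g_+=\limsup|\nabla f(\theta_t)|$, set $C=2\big(d+1+\sqrt{d+1}\big)g_+/g_-$.*

*Then $F_{\eta'}$ has a period-2 orbit for some $\eta'\le C\eta$. If also $f(\theta)=o(|\theta|^2)$ at infinity, it has one for every $\eta'\ge C\eta$.*

The proof is in Appendix C. The last statement applies to logistic regression whenever that loss is coercive.

**How sharp is Theorem 3?** The change of learning rate is necessary, and the leading constant $2$ is optimal in both cases.

**Theorem 4.** *Let $k\ge3$ and $C<\max\{k-1,\,2k-5\sqrt k\}$. There is a smooth, strongly convex loss on $\mathbb R^{k-1}$ with Lipschitz gradient such that:*

- *$F_1$ has an attracting orbit of period $k$, along which the gradient norm is constant;*
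- *no $F_{\eta'}$ with $\eta'\le C$ has a period-2 orbit.*

Moreover, no factor depending on the dimension alone is possible.

**Proposition 1.** *For every $k\ge3$ there is a smooth, convex, coercive loss on $\mathbb R^2$ such that $F_1$ has an orbit of period $k$ and no $F_{\eta'}$ with $\eta'<(k-2)/15$ has a period-2 orbit.*

Both constructions are in Appendix D.

## 6 Conclusions

Period two remains a witness of non-convergence in higher dimensions, within precise limits. For generic confined losses, unstable minimizers force it when each has at most two stable directions, and three stable directions are enough to avoid it. For coercive convex losses, every cycle forces it, at a cost in learning rate that is linear in the period.

We have not determined the best constant in Theorem 3 for each fixed $k$. Theorem 1 also excludes manifolds of minimizers and quartic growth, so it does not apply to the factorization losses of [1].

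## A Proof of Theorem 1

Suppose that $N=N(f,\eta)<m-s$. Then $\Phi$ has finitely many critical points.

The group $G=\mathbb Z/2$ acts by $(x,u)\mapsto(x,-u)$ and preserves $\Phi$. Let $H_G^*$ denote Borel cohomology with coefficients in $\mathbb F_2$. It is a module over $R=H_G^*(\mathrm{pt})=\mathbb F_2[t]$, where $\deg t=1$. For a trivial action it equals $H^*\otimes R$. We use the Thom isomorphism in the following form.

**(T)** Let $D$ be the unit disc of a representation with $i$ trivial summands and $j$ sign summands. Then $H_G^*(D,\partial D)$ is free over $R$ on one generator of degree $i+j$. This generator restricts on the fixed disc to $t^j$ times the generator of $H^i(D^i,\partial D^i)$.

**Part I. A confining box.** By Assumption 1,
$$\nabla_{x_l}\Phi=\lambda_lx_l+O(1),\qquad \nabla_{u_l}\Phi=(\lambda_l-2/\eta)u_l+O(1),$$
where the errors are bounded once the earlier blocks of $x$ and $u$ are bounded. Choose radii $\rho_1,\dots,\rho_L$ successively, so large that on
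$$B=\{|x_l|\le\rho_l,\ |u_l|\le\rho_l\text{ for all }l\}$$
the field $-\nabla\Phi$ points strictly inward across each face $|x_l|=\rho_l$ and strictly outward across each face $|u_l|=\rho_l$. Let $B^-$ be the union of the latter faces. The flow of $-\nabla\Phi$, stopped on $B^-$, is a continuous equivariant semiflow on $B$.

Contracting the $x$-factor and applying (T) gives
$$H_G^n(B,B^-)=0\qquad\text{for }n<d.\tag{1}$$
Put $X^a=B^-\cup(B\cap\{\Phi\le a\})$. Its fixed set is $Y^a=\{(x,0)\in B:f(x)\le a\}$, which is disjoint from $B^-$. Write $r$ for restriction to fixed sets.

**Part II. One critical level.** Let $a<c<b$, where $c$ is the only critical value of $\Phi|_B$ in $[a,b]$. Let $K$ be the set of critical points at level $c$.

The deformation lemmas for isolated critical points [15, Chapter I], applied with the stopped flow, give equivariant deformation retractions of $X^b$ onto $X^c$ and of $X^c\setminus K$ onto $X^a$. By excision, $H_G^*(X^b,X^a)$ is a direct sum of local groups, one for each $G$-orbit in $K$. This splitting is induced by inclusions, so it commutes with $r$.

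A period-2 orbit contributes the equivariant cohomology of two disjoint local pairs exchanged by $G$. On this group, $t$ acts as zero.

At a fixed critical point $(z,0)$, the Hessian of $\Phi$ is
$$\nabla^2f(z)\oplus\big(\nabla^2f(z)-\tfrac2\eta I\big).$$
It is nondegenerate. Its negative space has $n_-(z)$ trivial summands and $d-n_+(z)$ sign summands. By the equivariant Morse lemma [16], the local pair has the cohomology of the negative disc relative to its boundary. Hence (T) gives
$$H_G^*(X^b,X^a)=\mathcal T\oplus\bigoplus_zR\,e_z,\qquad t\mathcal T=0,$$
$$\deg e_z=d+n_-(z)-n_+(z),\qquad r(e_z)=t^{\,d-n_+(z)}y_z.\tag{2}$$
Here the classes $y_z$, of degree $n_-(z)$, form a basis of $H^*(Y^b,Y^a)$.

**Part III. Extending a class.** Call $v\in H_G^n(X^a,B^-)$ *full* if it restricts to $t^n$ at every point of $Y^a$. Let $N(a)\le N$ count the critical levels of $\Phi|_B$ below $a$ that contain a period-2 orbit. We claim that for every regular value $a$ there is a full class of degree $d-m+N(a)$.

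For $a<\min_B\Phi$, the set $Y^a$ is empty and the zero class is full.

Now take $a<c<b$ as in Part II, and a full class $v$ at level $a$. If level $c$ contains a period-2 orbit, replace $v$ by $tv$. In either case $v$ is full, of degree
$$n=d-m+N(b)\le d-s-1.$$
Consider the exact sequence of the triple, whose maps are $R$-linear:
$$H_G^n(X^b,X^a)\to H_G^n(X^b,B^-)\to H_G^n(X^a,B^-)\xrightarrow{\ \delta\ }H_G^{n+1}(X^b,X^a).$$

We first show that $\delta v=0$. It has no component in $\mathcal T$, because either $\mathcal T=0$ or we have just multiplied by $t$. A multiple of $e_z$ can occur in it only if $\deg e_z\le n+1\le d-s$. This means $n_+(z)-n_-(z)+1>s$, so $n_-(z)\le1$ by the definition of $s$. By (2),
$$r(\delta v)\in H^{\le1}(Y^b,Y^a)\otimes R.$$

On the other hand, write $r(v)=\sum_iw_it^{n-i}$ with $w_i\in H^i(Y^a)$. Fullness says that $w_0$ is the constant $1$. This extends to $Y^b$, so $\delta w_0=0$. Therefore
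$$r(\delta v)=\sum_{i\ge1}(\delta w_i)\,t^{n-i}\in H^{\ge2}(Y^b,Y^a)\otimes R.$$
It follows that $r(\delta v)=0$. By (2), $r$ is injective on $\bigoplus_zRe_z$, so $\delta v=0$.

Thus $v$ extends to a class $v'\in H_G^n(X^b,B^-)$, which we now make full. Let $z$ be a local minimizer of $f$ at level $c$. Since $n\ge d-m\ge d-n_+(z)$, the class $t^{\,n-d+n_+(z)}e_z$ is defined. Its image restricts to $t^n$ at $z$, and to zero on $Y^a$ and at the other minimizers of level $c$. Adding these images where necessary, we make $v'$ restrict to $t^n$ at every local minimizer in $Y^b$. Every path component of $Y^b$ contains such a minimizer, because $-\nabla f$ points into the box. So $v'$ is full, and the claim follows.

For $a>\max_B\Phi$, the claim gives a nonzero class in $H_G^n(B,B^-)$ with $n<d$. This contradicts (1). ∎

## B Proof of Theorem 2

Let $n=d-2$, $x\in\mathbb R^2$ and $y\in\mathbb R^n$. Call a smooth pair $(v,A)$ *admissible* if:

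- $v:\mathbb R^2\to\mathbb R$ is a Morse function, equal to $|x|^2/2$ outside a compact set;
- $A(x)$ is a positive definite $n\times n$ matrix, constant outside a compact set;
- $1$ is not an eigenvalue of $A$ at any critical point of $v$.

For small $\tau>0$, define
$$f(x,y)=v(\tau x)+\tfrac12|y|^2+\sqrt{1+y^\top A(\tau x)y}.$$
Assumption 1 holds with $\eta=1$ and blocks $(y,x)$. The critical points are $(z/\tau,0)$ with $\nabla v(z)=0$, and the Hessian there is $\tau^2\nabla^2v(z)\oplus(I+A(z))$. So Assumption 2 holds, $n_-$ is the Morse index of $v$, and $n_+$ counts the eigenvalues of $A(z)$ above $1$.

**Part I. Reduction.**

**Lemma 1.** *For small $\tau$, the period-2 orbits of $F_1$ correspond bijectively to the pairs $(x,\pm e)$ such that $e$ is a unit eigenvector of $A(x)$ with eigenvalue $\alpha>1$ and*
$$dv(x)+\tfrac12(1-\alpha^{-2})\,e^\top dA(x)\,e=0.\tag{3}$$

*Proof.* The $y$-component of $F_1$ is $-Ay/\sqrt{1+y^\top Ay}$. So all periodic points lie in the convex set $Q=\{|y|\le\sup\|A\|^{1/2}\}$. On $Q$ we have $\nabla^2_{yy}f\succeq I$ and $\nabla_{xx}^2f=O(\tau^2)\prec2I$.

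Let $\sigma(x,y)=(x,-y)$ and $P=\sigma\circ F_1$. Since $\sigma$ commutes with $F_1$, we have $P^2=F_1^2$. The Jacobian of
$$(P+\mathrm{id})(x,y)=(2x-\nabla_xf,\ \nabla_yf)$$
has symmetric part $(2I-\nabla^2_{xx}f)\oplus\nabla_{yy}^2f\succ0$ on $Q$. Hence $P+\mathrm{id}$ is injective on $Q$. If $P^2(\theta)=\theta$, then $P+\mathrm{id}$ takes the same value at $\theta$ and at $P(\theta)$, so $P(\theta)=\theta$.

The period-2 orbits are therefore the pairs $(x,\pm y)$ with $y\ne0$, $\nabla_yf=2y$ and $\nabla_xf=0$. The first equation says that $Ay=\alpha y$ with $\alpha=\sqrt{1+\alpha|y|^2}$. Equivalently, $\alpha>1$ and $|y|^2=\alpha-1/\alpha$. Substituting this into the second equation gives (3) at the point $\tau x$. ∎

Equation (3) is invariant under changes of coordinates in $x$. It is also invariant under conjugating $A$ by a smooth orthogonal matrix function. Indeed, conjugation adds a commutator $[\Omega,A]$ to $dA$, and $e^\top[\Omega,A]e=0$ for an eigenvector $e$.

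**Part II. A conical crossing.**

**Lemma 2.** *There are a Morse function $w$ on $\mathbb R^2$ and a smooth field $E$ of symmetric $2\times2$ matrices such that:*

1. *$w=|x|^2/2$ and $E=-I$ outside a disc;*
2. *$w$ has three critical points, of indices $0,1,2$, at which $E$ is invertible with $1,1,2$ positive eigenvalues respectively;*
3. *for some $c>0$, every unit eigenvector $e$ of $E(x)$ with eigenvalue $\beta\ge0$ satisfies $|dw+\beta\,e^\top dE\,e|\ge c$.*

*Proof.* Choose a smooth function $\beta(t)$ that equals $t+\frac12$ on $[-1,2]$, is negative for $t<-1$, and equals $-1$ for $|t|\ge4$. Then choose a smooth even function $W$ such that:

- $W$ is quadratic near $0$ and equals $t^2/2$ for large $|t|$;
- $-\frac12<W'<0$ on $(0,1)$, $W'>0$ on $(1,\infty)$, and $W''(1)>0$;
- $W'>|\beta\beta'|$ on $[2,4]$.

Checking the intervals $[-\frac12,0)$, $[0,1]$, $(1,2]$ and $[2,4]$ in turn gives
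$$W'(t)+\beta(t)\beta'(t)>0\quad\text{whenever }\beta(t)\ge0.\tag{4}$$

Define
$$E(x)=\frac{\beta(|x|)+\beta(-|x|)}2\,I+\frac{\beta(|x|)-\beta(-|x|)}{2|x|}\begin{pmatrix}x_1&x_2\\x_2&-x_1\end{pmatrix}.$$
This is affine for $|x|\le1$, hence smooth. Its eigenvalues are $\beta(\pm|x|)$, and a nonnegative eigenvalue is simple unless $x=0$.

Let $e=(\cos\omega,\sin\omega)$ be an eigenvector of $E(x)$ with nonnegative eigenvalue, and put $\nu=(\cos2\omega,\sin2\omega)$. Then $x$ lies on the line $\mathbb R\nu$, and $E(t\nu)e=\beta(t)e$ for all real $t$. For $w=W(|x|)$, the covector in item 3, applied to $\nu$, is the left side of (4). The pairs $(x,e)$ in question form a compact set, so item 3 holds.

Finally, take $w=W(|x|)+\delta x_1\chi(x)$, where $\chi$ is a compactly supported cutoff equal to $1$ for $|x|\le2$. For small $\delta>0$, item 3 persists. The critical points are the points $(t,0)$ with $W'(t)=-\delta$. They lie near $t=-1,1,0$, and their Hessian eigenvalues are $W''(t)$ and $-\delta/t$, so their indices are $0,1,2$. The eigenvalues of $E$ are close to $\frac32,-\frac12$ at the first two and to $\frac12,\frac12$ at the third. ∎

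**Part III. Adding an unstable direction without adding an orbit.** Suppose that $(v,A)$ is admissible, (3) has no solution, and $v$ has a unique local minimizer $z$, with $n_+=j\le n-2$.

On a small neighborhood $U$ of $z$, choose coordinates centered at $z$ and an orthonormal frame such that
$$v=v(z)+|x|^2/2,\qquad A=A_+\oplus A_-,\qquad A_+\succeq(1+c')I_j,\qquad A_-\prec I,$$
with $c'>0$. At $z$ we have $dv=0$, and (3) has no solution. So after shrinking $U$ and $c'$, compactness gives $|e^\top dA_+e|\ge c'$ for every unit eigenvector $e$ of $A_+$ on $U$.

Fix a cutoff $0\le\chi\le1$, supported in $U$ and equal to $1$ near $z$. For small $r>0$, make the replacements
$$v\ \mapsto\ v(z)+r^2w(x/r),\qquad A_-\ \mapsto\ (1-\chi)A_-+\chi\big[I+r\,(E(x/r)\oplus(-I))\big].\tag{5}$$

Outside a disc of radius $O(r)$, the function $v$ is unchanged and the new $A_-$ is still $\prec I$. So no solution of (3) appears there.

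Inside the disc, the two blocks have disjoint spectra, so every eigenvector lies in one block. For an eigenvector of $A_+$, the second term of (3) is bounded away from zero, while $dv=O(r)$. For an eigenvector of $A_-$ with $\alpha=1+r\beta>1$, the left side of (3) is
$$r\,(dw+\beta\,e^\top dE\,e)+O(r^2),$$
which is nonzero by Lemma 2.

The new pair is thus admissible and has no solution of (3). The minimizer has been replaced by three critical points with
$$(n_-,n_+)=(0,j+1),\quad(1,j+1),\quad(2,j+2).$$

Start from $v=|x|^2/2$ and $A=I/2$, and perform this step $s$ times. This is possible because $n\ge s+1$. The resulting loss has no period-2 orbit, a unique minimizer with $n_+=s$, and the required value of $s$ in Definition 2.

**Part IV. Adding $m-s$ orbits.** Choose distinct $b_1,\dots,b_{m-s}\in(0,\frac12)$. Let $\beta_i(x)$ be smooth, equal to $b_i-|x|^2/2$ on the unit disc, negative outside it, and equal to $-1$ for $|x|\ge2$.

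At the minimizer, leave $v$ unchanged. Modify $A_-$ as in (5), using the diagonal matrix with entries $\beta_1,\dots,\beta_{m-s},-1,\dots,-1$ in place of $E\oplus(-I)$. This is possible because $n\ge m$, and it raises $n_+$ at the minimizer to $m$.

For small $r$, the new eigenvalues above $1$ are simple. For each of them, (3) reads
$$\Big(1-\frac{1-\alpha^{-2}}{2r}\Big)x=0.$$
Since $\frac12(1-\alpha^{-2})\le\alpha-1<r/2$, the only solution is $x=0$. Lemma 1 now gives exactly $m-s$ period-2 orbits. ∎

## C Proof of Theorem 3

Normalize $\min f=0$. The following lemma splits a family of affine lower bounds between two points.

**Lemma 3.** *Suppose $f\ge\ell_i=\langle a_i,\cdot\rangle-b_i$ for finitely many $i$, and let $\lambda$ be a probability vector with $\sum\lambda_ia_i=0$. For $\epsilon_i\in[-1,1]$, put $q=\sum\epsilon_i\lambda_ia_i$ and $\kappa=1+|\sum\epsilon_i\lambda_i|$. If $h>0$ satisfies*
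$$h|q|^2>4\kappa\sum\lambda_ib_i,\tag{6}$$
*then $F_{\eta'}$ has a period-2 orbit for some $\eta'\le h$. If $f(\theta)=o(|\theta|^2)$, one can take $\eta'=h$.*

*Proof.* Let $g(u)=\min_x[f(x)+f(x-u)]$. The minimum is attained, $g$ is convex, and $g(0)=0$. At a minimizing $x$ we have $\nabla f(x)=-\nabla f(x-u)$. The differentiable function $u'\mapsto f(x)+f(x-u')$ touches $g$ from above at $u$. So $g$ is differentiable, with $\nabla g(u)=\nabla f(x)$. Consequently, any solution of $u=\eta'\nabla g(u)\ne0$ gives the period-2 orbit $\{x,x-u\}$ of $F_{\eta'}$.

Since $f\ge0$, for all $x,y$ we have
$$\kappa\,[f(x)+f(y)]\ge\sum\lambda_i\big[(1+\epsilon_i)\ell_i(x)+(1-\epsilon_i)\ell_i(y)\big]=\langle q,x-y\rangle-2\sum\lambda_ib_i.$$
Put $\Psi(u)=g(u)-|u|^2/(2h)$ and $u_0=hq/\kappa$. Then
$$\kappa\Psi(u_0)\ge\frac{h|q|^2}{2\kappa}-2\sum\lambda_ib_i>0.$$
A maximizer $u$ of $\Psi$ on the ball $|u|\le|u_0|$ is therefore nonzero. It satisfies $\nabla g(u)=(1/h+\nu)u$ with a multiplier $\nu\ge0$, which proves the first claim.

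If $f$ is subquadratic, then so is $g(u)\le f(u)+f(0)$. In that case $\Psi$ has a nonzero global maximizer, at which $u=h\nabla g(u)$. ∎

Write $p=\nabla f$ and $b(x)=\langle p(x),x\rangle-f(x)$. By convexity, $f\ge\langle p(x),\cdot\rangle-b(x)$.

Let $\mu$ be an $F_\eta$-invariant probability measure on a compact set containing no minimizer. Invariance of the integrals of $x$ and of $|x|^2$ gives
$$\int p\,d\mu=0,\qquad\int b\,d\mu<\int\langle p,x\rangle\,d\mu=\frac\eta2\int|p|^2d\mu.\tag{7}$$

**Case 1.** Take $\mu$ uniform on the orbit $x_1,\dots,x_k$. Put $\lambda_i=1/k$, $a_i=p(x_i)$, $b_i=b(x_i)$ and $S=\sum|a_i|^2$. By (7), $4\sum\lambda_ib_i<2\eta S/k$.

Let $\epsilon$ be a uniformly random arrangement of $\lfloor k/2\rfloor$ entries $+1$, as many entries $-1$, and one zero if $k$ is odd. Then $\kappa=1$. With $\vartheta=2\lfloor k/2\rfloor/k$, we have $\mathbb E\epsilon_i^2=\vartheta$ and $\mathbb E\epsilon_i\epsilon_j=-\vartheta/(k-1)$ for $i\ne j$. Since $\sum_{i\ne j}\langle a_i,a_j\rangle=-S$,
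$$\mathbb E|q|^2=\frac{\vartheta S}{k(k-1)}=\frac{2S}{kC}.$$
Some choice of $\epsilon$ therefore satisfies (6) for every $h\ge C\eta$.

**Case 2.** The limit set $\Omega$ of the trajectory is compact and invariant, so it carries an invariant probability measure $\mu$. On $\Omega$ we have $g_-\le|p|\le g_+$.

Put $(\hat p,\hat b)=(g_-/|p|)\,(p,b)$. Since $f\ge0$ and $g_-/|p|\le1$, these pairs still define affine lower bounds for $f$. Average them against the probability measure proportional to $|p|\,d\mu$. By (7), the convex hull of $\{(\hat p,\hat b)(x):x\in\Omega\}\subset\mathbb R^{d+1}$ contains a point $(0,\beta)$ with $\beta<\eta g_-g_+/2$.

The lowest point of this compact hull on the axis $\{0\}\times\mathbb R$ lies in a supporting hyperplane. By Carathéodory's theorem, it is a convex combination of at most $d+1$ pairs $(a_i,b_i)$. Thus
$$|a_i|=g_-,\qquad\sum\lambda_ia_i=0,\qquad4\sum\lambda_ib_i<2\eta g_-g_+.$$

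Let $\sigma^2=\sum\lambda_i^2\ge1/(d+1)$, and take independent uniform signs $\epsilon_i$. Then $\mathbb E|q|^2=\sigma^2g_-^2$ and $\mathbb E\kappa\le1+\sigma$. Hence some choice of signs has
$$\frac{|q|^2}{\kappa}\ge\frac{\sigma^2g_-^2}{1+\sigma}\ge\frac{g_-^2}{d+1+\sqrt{d+1}}.$$
Again (6) holds for every $h\ge C\eta$. ∎

## D Proofs of Theorem 4 and Proposition 1

Both proofs use one observation. If a differentiable convex function $\psi$ vanishes on the ball $|x|\le r$, then maximizing its tangent plane at $x$ over that ball gives
$$\langle\nabla\psi(x),x\rangle\ge\psi(x)+r|\nabla\psi(x)|.\tag{8}$$

### D.1 Proof of Theorem 4

We treat two choices of parameters together:

- (a) $n=k$ and $\gamma=1$;
- (b) $n=\lceil\sqrt k\rceil$ and $\gamma=3n/k\le1$, for $k\ge16$.

Put $c=\frac12(1-1/n)$ and $H=2c(2-\gamma)k$. In case (a), $H=k-1$. In case (b), $H=(1-1/n)(2k-3n)\ge2k-5\sqrt k$. For $k<16$ we have $k-1\ge2k-5\sqrt k$. So we can always choose a case with $H>C$.

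**Part I. The cycle.** Work in $V=\mathbf1^\perp\subset\mathbb R^k$, with indices modulo $k$. Let $S$ be the cyclic shift $Se_i=e_{i+1}$, and define
$$M=\tfrac1n(I+S+\dots+S^{n-1}),\qquad\Gamma=I-MM^\top,\qquad p_i=\Gamma^{1/2}e_i.$$
We have $0\preceq\Gamma\preceq I$. The matrix $\Gamma$ has diagonal entries $2c$, nonpositive off-diagonal entries, zero row sums, and $\Gamma_{i,i+1}<0$. Its kernel is therefore $\mathbb R\mathbf1$. So $T=\operatorname{conv}\{p_i\}$ is a simplex in $V$ centered at $0$.

The map $I-S$ is invertible on $V$. Set $x_i=(I-S)^{-1}p_i$, so that $x_{i+1}=Sx_i=x_i-p_i$. Since $|x_{i+1}|=|x_i|$, we get $\langle p_i,x_i\rangle=c$, and
$$\langle p_0,x_j\rangle=c-\sum_{i=0}^{j-1}\Gamma_{0i}\qquad(1\le j\le k).$$
This sequence is nondecreasing from $-c$ to $c$, and its last increment is positive. Hence
$$\langle p_i,x_j\rangle<c\qquad(i\ne j).\tag{9}$$
In case (b), $\sum_{i=1}^{n-1}\Gamma_{0i}=-c$, and $\Gamma_{0i}=0$ for $n\le i\le k-n$. So at most $n$ terms of the sequence are positive. By shift invariance,
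$$\sum_i\max\{0,\langle p_i,x_j\rangle\}\le nc.\tag{10}$$

**Part II. A nonsmooth loss.** Write $p\in V$ uniquely as $\sum t_ip_i$ with $\sum t_i=0$. The gauge of $T$ is $a(p)=k\max_i(-t_i)$. Abbreviate $a=a(p)$ and $a'=a(-p)$, so that $-a/k\le t_i\le a'/k$. Summing the inequalities $(t_i+a/k)(a'/k-t_i)\ge0$ gives
$$|p|^2\le\sum t_i^2\le aa'/k.\tag{11}$$

Let $h(p)=\max_j\langle p,x_j\rangle$. In the representation $p=\sum(t_i+a/k)p_i$, the coefficients lie in $[0,(a+a')/k]$ and sum to $a$. Thus $h(p)\le ca$ by (9). In case (b), also $h(p)\le nc(a+a')/k$ by (10). In both cases,
$$a'\le2a\quad\Longrightarrow\quad h(p)\le c\gamma a.\tag{12}$$

Define the convex function
$$\phi(p)=\max\big\{h(p),\ c\,[\gamma a+(1-\gamma)a^2]\big\}\qquad(p\in T),$$
with $\phi=+\infty$ outside $T$. Let $f_0=\phi^*$ be its convex conjugate. We claim that
$$p\in\partial f_0(x),\quad-p\in\partial f_0(y)\quad\Longrightarrow\quad\langle p,x-y\rangle\ge H|p|^2.\tag{13}$$

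Indeed, $x\in\partial\phi(p)$, so $\langle p,x\rangle\ge\phi(p)\ge0$. If $a'\le2a$, then by (12) the second entry of the maximum is active on the whole segment $[0,p]$. Taking the left derivative along this segment, and using $a\le1$, gives
$$\langle p,x\rangle\ge c\,[\gamma a+2(1-\gamma)a^2]\ge c(2-\gamma)a^2.$$
The same statements hold for $(-p,y)$, with $a$ and $a'$ exchanged.

Assume by symmetry that $a\ge a'$. If $a\le2a'$, add the two quadratic bounds and use $a^2+a'^2\ge2aa'$. Otherwise use $\langle-p,y\rangle\ge0$ and $a^2\ge2aa'$. Either way, $\langle p,x-y\rangle\ge2c(2-\gamma)aa'$, and (11) gives (13).

We need four more properties of $f_0$.

- It is nonnegative and $1$-Lipschitz, since $\phi(0)=0$ and $|p_i|\le1$.
- It is coercive, since $f_0(x)\ge\max_i\langle p_i,x\rangle-c$.
- It vanishes for $|x|\le2r$, where $2r=c\gamma$, since $\phi(p)\ge c\gamma|p|$.
- For every $\epsilon>0$, it is affine with gradient $p_i$ near $(1+\epsilon)x_i$.

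For the last property, note that $\langle p,x\rangle-\phi(p)\le\langle p,x-x_i\rangle$, with equality at $p=p_i$. By (9), $p_i$ maximizes the right side over $T$ when $x-x_i$ is close to $\epsilon x_i$.

**Part III. Smoothing.** Fix $\eta_0>1$ with $C\eta_0<H$. For $0<\mu<r$, let $\psi_\mu$ be the convolution of $f_0$ with a smooth even probability density supported in the ball of radius $\mu$. Then $\psi_\mu\ge f_0$, and $\psi_\mu$ satisfies (8). The function
$$f_\mu=\psi_\mu+\tfrac\mu2|x|^2$$
is smooth and strongly convex, with Lipschitz gradient.

For small $\mu$, GD on $f_\mu$ with rate $\eta_0$ acts near $\eta_0x_i$ as $x\mapsto(1-\eta_0\mu)x-\eta_0p_i$. The points
$$z_i=\eta_0\big((1-\eta_0\mu)I-S\big)^{-1}p_i$$
tend to $\eta_0x_i$ as $\mu\to0$, and are permuted cyclically. They form an attracting orbit of period $k$ whose steps have equal length.

Suppose that, for a sequence $\mu\to0$, the loss $f_\mu$ has a period-2 orbit $\{x,y\}$ at a rate $\eta'\le C\eta_0$. Put $p=\nabla f_\mu(x)=-\nabla f_\mu(y)$, so that $x-y=\eta'p$.

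The identity $2p=\nabla\psi_\mu(x)-\nabla\psi_\mu(y)+\mu\eta'p$ shows that $p$ stays bounded. By (8), $f_0(x)+f_0(y)\le\eta'|p|^2$, so $x$ and $y$ stay bounded too. Pass to a convergent subsequence. The limit satisfies the hypothesis of (13) and has $\eta'<H$. Hence $p\to0$, and $x$ and $y$ have a common limit $z$. There are two possibilities.

- If $|z|<r$, then eventually $2p=\mu\eta'p$. This forces $p=0$, a contradiction.
- If $|z|\ge r$, then eventually $|x|,|y|\ge r/2$. By (8), $\langle p,x\rangle\ge r|\nabla\psi_\mu(x)|+\mu|x|^2\ge\frac r2|p|$, and likewise $\langle-p,y\rangle\ge\frac r2|p|$. So $|x-y|\ge r$, again a contradiction.

For small $\mu$, the loss $\eta_0f_\mu$ therefore has all the required properties. ∎

### D.2 Proof of Proposition 1

Let $\delta=6/(k-2)$ and
$$f_0(x,y)=\max\{0,\ 3(2x-y-1),\ 3(-2x-y-1),\ \delta(y-1)\}.$$
GD with rate $1$ maps
$$(2,3-\delta)\mapsto(-4,6-\delta)\mapsto(2,9-\delta),$$
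and then returns to the start in $k-2$ vertical steps of length $\delta$. Exactly one affine piece is active at each of these $k$ points.

Convolve $f_0$ with a sufficiently narrow smooth probability density. The resulting convex, coercive function $f$ has the same cycle. It vanishes on the disc of radius $2/5$, since $f_0$ vanishes on the disc of radius $1/\sqrt5$.

Every gradient of $f$ lies in the triangle with vertices $(\pm6,-3)$ and $(0,\delta)$. If both $p$ and $-p$ lie in this triangle, then one of them has nonnegative second coordinate, so $|p|\le2\delta$.

For a period-2 orbit at rate $\eta'$ with gradients $\pm p$, adding (8) at its two points gives $\eta'|p|^2\ge\frac45|p|$. Hence $\eta'\ge2/(5\delta)=(k-2)/15$. ∎
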